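# Stop Pinning My Examples: Finite-Sum Optimization in Tiered Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Babanezhad et al. proposed running SVRG with the examples of largest Lipschitz constant fixed on an accelerator, where their gradients are free. We determine how far this idea can be taken. We allow arbitrary Lipschitz constants, arbitrary prices for gradients, and an arbitrary family of permitted data layouts. We (i) prove a lower bound for all randomized algorithms, given by a convex program over distributions of layouts, and (ii) give a variance-reduced method that changes layout only $O(\log(1/\epsilon))$ times. On ill-conditioned problems the bounds match up to a constant for any bounded number of memory tiers, and up to the square root of a logarithm in general. We also (iii) solve the program for an accelerator with $M$ slots. Each example should be left out with probability inversely proportional to its Lipschitz constant, capped at one. The best fixed set can lose a factor of order $\sqrt{M+1}$, and no more.

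## 1 Introduction

Many training problems ask for the minimizer of a regularized average,

$$
\min_{x\in\mathbb R^d} f(x)=\frac\mu2\|x\|^2+\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

where each $f_i$ is convex and each gradient $f_i'$ is $L_i$-Lipschitz. We call $f_i$ an example, although it may be a whole shard of data.

The complexity of (1) is well understood when all gradients have the same price. Accelerated relatives of the *stochastic variance-reduced gradient* (SVRG) method [1] use $O((n+\sqrt{nL/\mu})\log(1/\epsilon))$ gradients when $L_i=L$ [2, 3]. This is essentially optimal for ill-conditioned problems [4]. For unequal constants the square-root term becomes $\sum_i\sqrt{L_i/(n\mu)}$ [5, 6].

In practice the price of a gradient depends on where the example is stored. Babanezhad et al. [7, §7] therefore consider mini-batches with a *fixed* part, made of the examples with the largest $L_i$, and a *random* part. Their experiments treat the fixed part as free, as it might be on a GPU or FPGA, and show only small gains. This leaves open whether a better use of the device exists.

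Block-minimization methods do change the contents of fast memory [8, 9], and related federated methods solve a joint subproblem on each cohort [10]. These works do not give matching lower bounds. Wang [11] proves round lower bounds for zero-respecting methods under Hessian similarity, when fewer than half of the clients participate. The bound of [4] charges for every query, so it does not apply when some queries are free.

We first define a cost model in which the algorithm controls the placement of the data (§2). We then prove a lower bound for every family of placements (§3) and give a method that attains it (§4). Finally, we use these results to measure the loss from keeping a set fixed (§5).

## 2 Notation and Cost Model

We divide (1) by $\mu$ and work with

$$
F(x)=\frac12\|x\|^2+\sum_{i=1}^n g_i(x),\qquad g_i=\frac{f_i}{n\mu},\qquad K_i=\frac{L_i}{n\mu}>0.
$$

Let $x^*$ be the minimizer and let $\Delta=F(0)-F(x^*)$. We call $\hat x$ an *$\epsilon$-solution* if $\frac12\|\hat x-x^*\|^2\le\epsilon\Delta$. A relative objective error of $\epsilon$ implies this. Conversely, an $\epsilon$-solution has relative objective error at most $(1+\sum_iK_i)\epsilon$.

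A *layout* is a vector $c\in[0,\infty)^n$ of prices, and $\mathcal C$ is any nonempty finite set of permitted layouts. An algorithm knows $\mathcal C$ and the $K_i$, and chooses its initial layout for free. It has two operations:

- **Query.** Obtain $g_i(x)$ and $g_i'(x)$, for any $i$ and $x$, at the current price $c_i$.
- **Change layout.** Replace $c$ by any $c'\in\mathcal C$, at cost $\sum_i(c_i-c_i')_+$.

All other computation and storage is free. For an accelerator with $M$ slots, $\mathcal C$ consists of the $0/1$ vectors with $M$ zeros, and loading an example costs as much as one slow gradient. Other choices of $\mathcal C$ describe several tiers, shards of unequal size, or examples that must move together.

Let $P=\max_{c\in\mathcal C}\sum_ic_i$ be the largest cost of one pass through the data. Let $h$ be the largest number of distinct positive prices that any one example can have. Our results are stated in terms of

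$$
\boxed{\;W=\min_{\nu}\ \sum_{i=1}^n\sqrt{K_i}\int_0^\infty \nu(c_i>t)^{3/2}\,dt\;}\tag{2}
$$

where $\nu$ ranges over probability distributions on $\mathcal C$. The objective is convex in $\nu$. We assume $W>0$, which excludes only the case where some layout makes every example free.

With exponent $1$ in place of $3/2$, the value of (2) would be $\min_c\sum_ic_i\sqrt{K_i}$, which corresponds to the best single layout.

## 3 Lower Bound for Arbitrary Layouts

Our first result allows the algorithm to choose its layouts, indices and query points adaptively, with no span restriction.

**Proposition 1.** *Fix $\mathcal C$, the $K_i$, a budget $B\ge0$ and an integer $N\ge0$. There is a distribution over quadratic instances on which every randomized algorithm that spends at most $B$ and makes at most $N$ queries has, with probability at least $0.9$,*

$$
\frac12\|\hat x-x^*\|^2\ \ge\ \frac{\Delta}{12}\exp\left(-604\,\frac{B+P}{W}\right).
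$$

The proof is in Appendix A. The number $N$ includes free queries and affects only the dimension of the instance. Some such limit is necessary, because $d+1$ free queries reveal a quadratic completely.

The usual hard instances are chains whose links must be crossed in a prescribed order. We instead use *jobs*, each belonging to an example and occupying a random interval. Disjoint jobs must be done in order, while overlapping jobs can be done in any order. Long intervals make a job cheap in terms of curvature, and short intervals make it a more effective obstacle. The optimality conditions of (2) give a frequency and a length for the jobs of each example, such that every layout meets enough obstacles.

Several ingredients have precedents. Flows on a lattice of subsets appear in Belovs's learning graphs [12], and our logarithmic energy estimate is a discrete form of Moser's [13]. The charging argument resembles dual arguments for weighted paging [14]. Random rotations are used to handle arbitrary algorithms on quadratics in [15, 16].

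## 4 Variance Reduction with Damped Snapshots

Our method keeps a snapshot $u_i$ for each example, as in SAGA with sampled negative momentum [3]. It uses exponential waiting times, as in continuized acceleration [17]. The new ingredient is a damping weight $w_i$ that depends on the current price.

Let $\nu$ attain (2), and define

$$
H=\min\Big\{h,\ \log\big(e+\max_iK_i\big)\Big\},\qquad S_i(t)=\nu(c_i\ge t).
$$

In layout $c$ we use the weights and query rates

$$
w_i=1+\frac{\mathbf 1[c_i>0]}{H\,\big(S_i(c_i)+1/K_i\big)},\qquad \rho_i=1+\sqrt{K_i/w_i}.\tag{3}
$$

---

**Algorithm 1** Damped snapshots with random layouts

**Input:** distribution $\nu$ and time horizon $t$.

Draw $c\sim\nu$ and set $x=u_1=\dots=u_n=0$. Store each $g_i'(u_i)$ and their sum $s$.

**repeat**

1. Draw $\tau$ from the exponential distribution with rate $\Lambda=\frac12+\sum_i\rho_i$. Truncate it at the remaining time.
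2. Advance time by $\tau$ and set $x\leftarrow e^{-\tau}x-(1-e^{-\tau})s$. If the horizon is reached, **return** $x$.
3. With probability $1/(2\Lambda)$, change to a fresh layout $c\sim\nu$ and recompute (3). Otherwise choose $i$ with probability proportional to $\rho_i$ and set
$$
y=u_i+\frac{x-u_i}{\rho_iw_i},\qquad \delta=g_i'(y)-g_i'(u_i),
$$
$$
x\leftarrow x-\delta/\rho_i,\qquad s\leftarrow s+\delta,\qquad u_i\leftarrow y.
$$

---

**Proposition 2.** *On every instance of (1), Algorithm 1 returns a point with*

$$
\mathbb E\,\tfrac12\|x-x^*\|^2\le2e^{-t/2}\Delta.
$$

*In expectation it spends at most $P+\sqrt H(W+3P)t$, draws $t/2$ new layouts, and makes at most $n+t\sum_i(1+\sqrt{K_i})$ queries, free ones included.*

The proof is in Appendix B. It shows that a weight $w$ allows the rate $\sqrt{K_i}$ to be reduced by a factor $\sqrt w$, provided the *average* weight is bounded. An example that is expensive for a fraction $p$ of the time can therefore have weight about $1/p$ during that time. Its paid queries then occur at frequency $p\sqrt{pK_i}$, apart from lower-order terms, which explains the exponent in (2).

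To combine the two bounds, consider algorithms that return an $\epsilon$-solution with probability at least $1/2$ on every instance. We require their expected number of queries to be bounded uniformly over instances and dimensions. Let $\mathrm{Cost}(\epsilon)$ be the infimum of their worst-case expected costs.

**Proposition 3.** *For all $\mathcal C$, all $K_i$ and all $\epsilon\in(0,1)$,*

$$
\frac15\left(\frac{W}{604}\log\frac1{12\epsilon}-P\right)\le\mathrm{Cost}(\epsilon)\le P+2\sqrt H\,(W+3P)\log\frac4\epsilon.
$$

*In particular, if $h$ is bounded, $W\ge P$, and $\epsilon$ is below an absolute constant, then $\mathrm{Cost}(\epsilon)=\Theta(W\log(1/\epsilon))$.*

This is also proved in Appendix B. With equal prices and equal constants, $W\ge P$ is the usual ill-conditioned regime $L/\mu\ge n$.

Three features of the result are useful in practice. The total number of gradients is no larger than that of the methods in [5, 6], up to a constant. The conclusion is unchanged if each change of layout costs as much as $W$, since changes are rare. Finally, only the marginals of $\nu$ matter, so examples can be moved in correlated blocks.

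## 5 Choosing the Fixed Set

We now return to the setting of [7, §7]. The accelerator holds $M<n$ examples, and every other gradient costs $1$. Thus $h=1$ and $P=n-M$. Sort the examples so that $K_1\ge\dots\ge K_n$, and write $W_M$ for the value of (2).

A set that is fixed in advance corresponds to a family containing one layout. The value of (2) is then smallest when the set contains the $M$ largest constants, where it equals

$$
A_M=\sum_{i>M}\sqrt{K_i}.
$$

So the rule of [7] chooses the best fixed set. The next result compares it with unrestricted use of the device.

**Proposition 4.** *Choose $\lambda$ so that the numbers $p_i=\min\{1,\lambda/K_i\}$ sum to $n-M$. Any distribution that leaves example $i$ out of fast memory with probability $p_i$ attains (2), and*

$$
W_M=\sum_{i=1}^n\min\left\{\sqrt{K_i},\ \frac{\lambda^{3/2}}{K_i}\right\}.
$$

*Moreover,*

$$
\max\left\{\frac{A_M}{\sqrt{M+1}},\ A_{\lceil3M/2\rceil}\right\}\le W_M\le A_M.
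$$

*For every $n>M$, the supremum of $A_M/W_M$ over the constants $K_i$ is exactly $\sqrt{M+1}$.*

The proof is in Appendix C. The contribution of an example to $W_M$ first rises and then falls with $L_i$, so the optimal method spends most on examples of intermediate smoothness. If no $p_i$ is capped, then

$$
W_M=\left(1-\frac Mn\right)^{3/2}\sqrt{\frac{nL_{\rm har}}{\mu}},\qquad L_{\rm har}=\frac{n}{\sum_i1/L_i}.
$$

The relevant constant is then the *harmonic* mean of the $L_i$.

The loss from fixing the set can be large even when $M\ll n$. It is largest when there is one more dominant example than there are slots. On the other hand, the inequality $A_{\lceil3M/2\rceil}\le W_M$ shows that a fixed set with 50% more memory matches every dynamic strategy up to constants. In particular, when the $L_i$ are comparable and $M\ll n$, no use of the accelerator improves the order of the worst-case cost. This is consistent with the small gains reported in [7].

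### 5.1 Several Tiers

Suppose $L_i=L$ and the examples can be assigned in any order to $n$ slots with given prices. Let $\sigma(t)$ be the fraction of slots whose price exceeds $t$. By convexity and symmetry, a uniformly random assignment attains (2). The table gives the resulting values, together with those above.

| Setting | Best fixed layout | Layout may change |
|---|---|---|
| $M$ free slots, arbitrary $L_i$ | $\sum_{i>M}\sqrt{K_i}$ | $\sum_i\min\{\sqrt{K_i},\lambda^{3/2}/K_i\}$ |
| Arbitrary slot prices, $L_i=L$ | $\sqrt{nL/\mu}\int_0^\infty\sigma(t)\,dt$ | $\sqrt{nL/\mu}\int_0^\infty\sigma(t)^{3/2}\,dt$ |
| Arbitrary $\mathcal C$ and $L_i$ | $\min_c\sum_ic_i\sqrt{K_i}$ | $W$ |

## 6 Discussion

For ill-conditioned problems and a bounded number of tiers, the program (2) determines the cost of finite-sum optimization up to a constant. Adaptive placement has no worst-case advantage over occasionally drawing a layout from a distribution chosen in advance.

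Some questions remain. We do not know whether the factor $\sqrt H$ is necessary when there are many tiers, and our bounds need not match when $W<P$. The hard instances have very large dimension and components of high rank, so they do not cover linear models with one data row per component. Algorithm 1 also stores a snapshot for each example, unlike SVRG, although that snapshot is accessed only when the example is queried.

---

## Appendix A: Lower Bound

We extract weights from (2), use them to generate jobs, and turn the jobs into a quadratic problem. We then remove the span restriction. Throughout, set

$$
T=24(B+P)/W.
$$

### A.1 Weights

List the positive prices of example $i$ as $c_{i,1}<c_{i,2}<\cdots$, and put $c_{i,0}=0$. A *level* is a pair $a=(i,k)$. It has label $i(a)=i$ and increment $b_a=c_{i,k}-c_{i,k-1}$. It is *active* in layout $c$ if $c_i\ge c_{i,k}$.

Let $\nu$ attain (2). Write $p_a$ for the probability that $a$ is active, and set $\ell_a=\sqrt{K_{i(a)}p_a}$. Then $W=\sum_ab_a\ell_ap_a$.

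**Lemma 1.** *There are numbers $q_a\ge0$ such that:*

1. *in every layout, the active levels have $\sum q_a\ge1$;*
2. *for every $i$, we have $\sum_{a:i(a)=i}q_a\le1$;*
3. *$q_a\le b_a\ell_a/W$ for every $a$, and $\sum_aq_a\ell_a^2/K_{i(a)}\le1$.*

*Proof.* The derivative of the objective in (2), from $\nu$ towards the point mass at a layout $c$, is nonnegative. This gives

$$
\sum_{a\text{ active in }c}b_a\ell_a\ \ge\ \sum_ab_a\ell_ap_a=W.
$$

Define the $q_a$ through their partial sums,

$$
\sum_{k'\le k}q_{(i,k')}=\min\Big\{1,\ \frac1W\sum_{k'\le k}b_{(i,k')}\ell_{(i,k')}\Big\}.
$$

The active levels of each example form an initial segment. Hence part 1 follows from $\sum_i\min\{1,z_i\}\ge\min\{1,\sum_iz_i\}$ for $z_i\ge0$. Part 2 and the first claim of part 3 are immediate. The remaining sum is $\sum_aq_ap_a\le\sum_ab_a\ell_ap_a/W=1$. ∎

We discard levels with $q_a=0$. All remaining levels have $\ell_a>0$.

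### A.2 Random Jobs

For each level $a$, take an independent Poisson process of rate $q_a\ell_a$ on $[0,\infty)$. Each point $s_e$ starts a *job* $e$ with label $i(e)=i(a)$, parameter $\ell_e=\ell_a$, and interval $I_e=[s_e,s_e+1/\ell_e]$. Let $E$ be the set of jobs whose intervals lie in $[0,T]$. It is almost surely finite.

A word $i_1\cdots i_m$ is *affordable* if it is the sequence of queried indices in some run of cost at most $B$. We say that $E$ *blocks* the word if it contains jobs with disjoint interiors whose labels, read from left to right, do not form a subsequence of the word.

**Lemma 2.** *Each fixed affordable word is blocked with probability at least $3/4$.*

*Proof.* Fix a run of cost at most $B$ with this word, and let $c^k$ be the layout at query $k$. Add a final position $m+1$ with $c^{m+1}=c^m$, using any layout if $m=0$. For $0\le k\le m$, let $j(a,k)$ be the first position after $k$ at which $i(a)$ is queried, or $m+1$ if there is none.

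Set $U_{m+1}=0$. For $k=m,\dots,0$, let $U_k$ be the smallest $u\ge U_{k+1}$ such that

$$
\sum_{a\text{ active in }c^{k+1}}q_a\Big(\ell_a\big(u-U_{j(a,k)}\big)-1\Big)_+\ge1.\tag{4}
$$

This exists because the left side is continuous and tends to infinity.

*Step 1: the budget bounds $U_0$.* For $U_{k+1}<u<U_k$, the left side of (4) is below $1$. The active levels with $\ell_a(u-U_{j(a,k)})\ge3$ therefore have total weight below $1/2$. By Lemma 1,

$$
\sum_{a\text{ active in }c^{k+1}}q_a\,\mathbf 1\big[u<U_{j(a,k)}+3/\ell_a\big]\ge\frac12.\tag{5}
$$

For each $i$, divide the positions $1,\dots,m+1$ into consecutive segments, ending a segment at each query of $i$ and at $m+1$. For a level $a$ of example $i$, position $k+1$ lies in the segment ending at $j(a,k)$.

Integrate (5) over $(U_{k+1},U_k)$ and sum over $k$. Fix a level $a$ and a segment of $i(a)$ ending at $j$. They contribute only for $u\in(U_j,U_j+3/\ell_a)$, and only if $a$ is active somewhere in the segment. Their total contribution is at most $3q_a/\ell_a\le3b_a/W$.

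For a segment of example $i$, these increments $b_a$ sum to at most the largest price of $i$ in the segment. That price is at most the price at the end of the segment plus all decreases within it. The algorithm pays for every decrease. It also pays every end price except those at $m+1$, which total at most $P$. Thus

$$
\frac{U_0}2\le\frac{3(B+P)}W,\qquad\text{that is,}\qquad U_0\le\frac T4.
$$

*Step 2: selecting the blocking jobs.* Start from $(t,k)=(0,0)$. Given $(t,k)$ with $k\le m$, let $\mathcal A$ be the set of levels whose terms in (4) are positive at $u=U_k$. Select the first job that starts after $t$ and has a level $a\in\mathcal A$. Let $t'$ be the end of its interval, and move to $(t',k')$ with $k'=j(a,k)$.

Each $t$ is a stopping time for the Poisson processes. Put $\Gamma=\sum_{a\in\mathcal A}q_a\ell_a$. Conditionally on the past, the wait for the selected job has mean $1/\Gamma$, and its level is $a$ with probability $q_a\ell_a/\Gamma$. By (4),

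$$
\mathbb E[t'+U_{k'}]-(t+U_k)=\frac1\Gamma\Big[1-\sum_{a\in\mathcal A}q_a\Big(\ell_a\big(U_k-U_{j(a,k)}\big)-1\Big)\Big]\le0.
$$

The procedure reaches $k=m+1$ within $m+1$ steps. Its final time has expectation at most $U_0\le T/4$. So with probability at least $3/4$, all selected jobs belong to $E$.

The successive values of $k$ give the leftmost matching of the selected labels into the word. This matching runs past the end of the word, so the labels do not form a subsequence. ∎

Let $Z_i(t)$ be the number of jobs in $E$ with label $i$ whose intervals contain $t$. Define

$$
R=\pi^2\sum_{e\in E}\frac{\ell_e^2}{K_{i(e)}}\int_{I_e}Z_{i(e)}(t)\,dt.
$$

**Lemma 3.** *With probability at least $3/4$, we have $R\le8\pi^2T$.*

*Proof.* Let $Y_a(t)$ count the jobs in $E$ of level $a$ that cover $t$. For fixed $t$ these are independent Poisson variables with means at most $q_a$. By Lemma 1,

$$
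\mathbb E[Y_aZ_{i(a)}]=\mathbb E[Y_a]\,\big(1+\mathbb E[Z_{i(a)}]\big)\le2q_a.
$$

Hence

$$
\mathbb ER=\pi^2\int_0^T\sum_a\frac{\ell_a^2}{K_{i(a)}}\,\mathbb E\big[Y_a(t)Z_{i(a)}(t)\big]\,dt\le2\pi^2T,
$$

and Markov's inequality applies. ∎

### A.3 From Jobs to a Quadratic

Consider components $g_i(x)=\frac12x^TQ_ix-\frac1nb^Tx$. A word $i_1\cdots i_m$ generates the subspaces

$$
V_0=\operatorname{span}\{b\},\qquad V_k=V_{k-1}+Q_{i_k}V_{k-1}.\tag{6}
$$

**Lemma 4.** *For each outcome $E$ there is such a problem, with $0\preceq Q_i\preceq K_iI$ and $\Delta>0$, that has a coordinate $x(E)$ with two properties:*

1. *$x^*(E)^2\ge\Delta\exp(-2\sqrt{2TR})$;*
2. *if $E$ blocks a word of length $m$, then this coordinate vanishes on $V_m$.*

*Proof.* **The graph.** Let $\theta_e(t)$ be $0$ before $I_e$, be $1$ after $I_e$, and equal $\sin^2(\frac\pi2\ell_e(t-s_e))$ on $I_e$. On that interval, $\dot\theta_e=\pi\ell_e\sqrt{\theta_e(1-\theta_e)}$. For $\omega\subseteq E$, define a probability and a mass by

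$$
\psi_t(\omega)=\prod_{e\in\omega}\theta_e(t)\prod_{e\notin\omega}\big(1-\theta_e(t)\big),\qquad
\alpha(\omega)=\int_0^T\psi_t(\omega)\,dt+T\,\mathbf 1[\omega=E].
$$

The masses sum to $2T$. For $e\notin\omega$ and $\omega'=\omega\cup\{e\}$, put

$$
\phi(\omega,\omega')=\pi\ell_e\int_{I_e}\sqrt{\psi_t(\omega)\psi_t(\omega')}\,dt.
$$

Join $\omega$ and $\omega'$ by an edge with label $i(e)$ when this number is positive.

Differentiating the product $\psi_t(\omega)$ and integrating over $[0,T]$ shows that the net inflow of $\phi$ at $\omega$ is $\psi_T(\omega)-\psi_0(\omega)$. Thus $\phi$ is a unit flow from $\emptyset$ to $E$. Keep only the connected component of $\emptyset$. It contains $E$, and all its vertices have positive mass.

Give an edge $\{\omega,\omega'\}$ of job $e$ the conductance $\gamma$ defined by

$$
\frac1\gamma=\frac1{K_{i(e)}}\left(\frac1{\alpha_e(\omega)}+\frac1{\alpha_e(\omega')}\right),\qquad
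\alpha_e(\omega)=\int_{I_e}\frac{\psi_t(\omega)}{Z_{i(e)}(t)}\,dt.
$$

**The components.** Use coordinates $x(\omega)=\sqrt{\alpha(\omega)}\,v(\omega)$ and set

$$
g_i(x)=\frac12\sum_{\text{edges with label }i}\gamma\,\big(v(\omega)-v(\omega')\big)^2-\frac1nv(\emptyset).
$$

By Cauchy–Schwarz, each summand is at most $K_i[\alpha_e(\omega)v(\omega)^2+\alpha_e(\omega')v(\omega')^2]$. The edges of one job form a matching, and $\sum_{e:i(e)=i}\alpha_e(\omega)\le\alpha(\omega)$. Hence $0\preceq Q_i\preceq K_iI$.

**The energy of the flow.** For an edge of job $e$ with label $i$, Cauchy–Schwarz gives

$$
\phi^2\le\pi^2\ell_e^2\,\alpha_e(\omega)\int_{I_e}Z_i(t)\,\psi_t(\omega')\,dt,
$$

and the same holds with $\omega$ and $\omega'$ exchanged. Therefore

$$
\frac{\phi^2}\gamma\le\frac{\pi^2\ell_e^2}{K_i}\int_{I_e}Z_i(t)\big(\psi_t(\omega)+\psi_t(\omega')\big)\,dt.
$$

Summing over each matching, and then over the jobs, gives $\sum\phi^2/\gamma\le R$.

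**The minimizer.** Let $v$ now correspond to $x^*$. It satisfies

$$
\alpha(\omega)v(\omega)+\sum_{\omega'\sim\omega}\gamma\,\big(v(\omega)-v(\omega')\big)=\mathbf 1[\omega=\emptyset],\tag{7}
$$

and $\Delta=v(\emptyset)/2$. Replacing $v$ by $|v|$ does not increase the objective, so $v\ge0$. If $v(\omega)=0$, then (7) forces $\omega\ne\emptyset$ and forces $v$ to vanish at every neighbour. Connectedness therefore gives $v>0$.

Divide (7) by $v(\omega)$ and sum over vertices:

$$
\frac1{v(\emptyset)}+\sum_{\text{edges}}\gamma\,\frac{(v(\omega)-v(\omega'))^2}{v(\omega)v(\omega')}=\sum_\omega\alpha(\omega)\le2T.
$$

Thus $v(\emptyset)\ge1/(2T)$. Since $(\log y-\log z)^2\le(y-z)^2/(yz)$ for $y,z>0$, we also have $\sum\gamma(\log v(\omega)-\log v(\omega'))^2\le2T$. Pairing $\log v$ with the unit flow gives

$$
\log\frac{v(\emptyset)}{v(E)}=\sum_{\text{edges}}\phi\,\big(\log v(\omega)-\log v(\omega')\big)\le\sqrt{2TR}.
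$$

Part 1 follows:

$$
x^*(E)^2\ge T\,v(\emptyset)^2e^{-2\sqrt{2TR}}\ge\Delta\, e^{-2\sqrt{2TR}}.
$$

**Reachability.** By induction, $V_m$ is supported on endpoints of walks from $\emptyset$ whose edge labels form a subsequence of the word.

Suppose job $e$ ends no later than job $e'$ starts. Then $\theta_{e'}(t)>0$ implies $\theta_e(t)=1$, so every vertex containing $e'$ also contains $e$. Any walk from $\emptyset$ to $E$ must therefore add $e$ before it first adds $e'$. Its labels contain, in order, the labels of any jobs with disjoint interiors. If $E$ blocks the word, the labels of such a walk cannot be a subsequence of the word. This proves part 2. ∎

### A.4 Proof of Proposition 1

**One instance for all affordable words.** Take $J$ independent copies of $E$ and form the direct sum of their problems. Rescale each linear term so that its copy has initial gap $1/J$. Both claims of Lemma 4 are unaffected, and the total gap is $\Delta=1$.

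Call a copy *good* for a word if it blocks the word and has $R\le8\pi^2T$. For each affordable word this has probability at least $1/2$, by Lemmas 2 and 3. There are finitely many words of length at most $N$. By the law of large numbers, for large $J$ there is an outcome in which every affordable word of length at most $N$ has at least $J/3$ good copies.

Fix this outcome. Denote its dimension by $d_0$ and its data by $Q_i$, $b$ and $x^*$. For every affordable word of length $m\le N$, Lemma 4 gives

$$
\operatorname{dist}(x^*,V_m)^2\ge\tfrac13e^{-8\pi T}.\tag{8}
$$

**Arbitrary query points.** Let $d_1=20d_0(N+1)$. For $X\in\mathbb R^{d_0\times d_1}$, define

$$
G_i(X)=\tfrac12\operatorname{tr}(X^TQ_iX)-\tfrac1nb^TXe_1.
$$

With the Frobenius norm, this problem has the same smoothness bounds and initial gap. Its minimizer is $x^*e_1^T$. The instance given to the algorithm is $g_i(x)=G_i(Ox)$, where $O:\mathbb R^{d_0d_1}\to\mathbb R^{d_0\times d_1}$ is a uniformly random linear isometry.

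Fix the algorithm's random seed and reveal $O$ only as needed. Let $\mathcal X$ be the span of the earlier query points and returned gradients. We maintain the following invariant: $O$ is known on $\mathcal X$, and its restriction to $\mathcal X^\perp$ is conditionally a uniform isometry onto $(O\mathcal X)^\perp$.

For a new query $x$, the image of its component in $\mathcal X^\perp$ has a uniformly random direction in $(O\mathcal X)^\perp$. We generate that direction by projecting a fresh standard Gaussian matrix $\xi$, so that

$$
Ox\in O\mathcal X+\operatorname{span}\{\xi\}.
$$

The value $G_i(Ox)$ and the matrix $G_i'(Ox)$ are now determined. We then reveal the preimage of this matrix, which is the returned gradient. Both revelations preserve the invariant, by invariance of Haar measure. We treat the output as one more query point.

Draw all $N+1$ Gaussian matrices in advance, and let $\Xi\subset\mathbb R^{d_1}$ be the span of their rows. For the word that the algorithm actually queries, put

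$$
\mathcal S_k=\{ve_1^T+Y:\ v\in V_k,\ \text{all rows of }Y\text{ lie in }\Xi\}.
$$

Every Gaussian matrix lies in $\mathcal S_0$, and $G_{i_k}'(X)=Q_{i_k}X-\frac1nbe_1^T$ maps $\mathcal S_{k-1}$ into $\mathcal S_k$. By induction, $O\hat x\in\mathcal S_m$.

Let $z$ be the projection of $x^*$ onto $V_m^\perp$, and let $e'$ be the projection of $e_1$ onto $\Xi^\perp$. The matrix $ze'^T$ is orthogonal to $\mathcal S_m$. Its inner product with $x^*e_1^T$ is $\|z\|^2\|e'\|^2$. Hence

$$
\|O\hat x-x^*e_1^T\|^2\ge\|z\|^2\|e'\|^2.
$$

The subspace $\Xi$ is uniformly distributed and has dimension $d_1/20$, so $\mathbb E[1-\|e'\|^2]=1/20$. Thus $\|e'\|^2\ge1/2$ with probability at least $0.9$.

Inequality (8) holds for every word the algorithm can produce. On this event we therefore have

$$
\tfrac12\|O\hat x-x^*e_1^T\|^2\ge\tfrac1{12}e^{-8\pi T}.
$$

Finally, $8\pi T=192\pi(B+P)/W\le604(B+P)/W$. ∎

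## Appendix B: Convergence Rate and Cost of Algorithm 1

We first bound the average weight. We then analyze a potential that uses the weights of the current layout.

**Lemma 5.** *For every $i$, we have $\mathbb E_\nu w_i\le2$.*

*Proof.* By (3), $H(\mathbb E_\nu w_i-1)$ is the sum of $\nu(c_i=t)/(S_i(t)+1/K_i)$ over the positive prices $t$ of example $i$. Each term is at most $1$, so the sum is at most $h$.

The intervals $(S_i(t)-\nu(c_i=t),\,S_i(t)]$ are disjoint subsets of $[0,1]$. So the sum is also at most $\int_0^1dp/(p+1/K_i)=\log(1+K_i)$. ∎

### B.1 Proof of Proposition 2

Define

$$
D_i(u)=g_i(u)-g_i(x^*)-\langle g_i'(x^*),u-x^*\rangle,\qquad z=x-x^*,
$$

$$
\Phi=\tfrac12\|z\|^2+\sum_iw_iD_i(u_i).
$$

Each $D_i$ is nonnegative, convex and $K_i$-smooth, and $D_i(x^*)=0$.

In Algorithm 1, example $i$ is queried at rate $\rho_i$ and the layout is redrawn at rate $1/2$. Between events, $\dot x=-x-s$. Since $x^*+\sum_ig_i'(x^*)=0$, this says $\dot z=-z-\sum_iD_i'(u_i)$.

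**Drift from queries and motion.** Let $y_i$ and $\delta_i$ be the values that step 3 would compute for example $i$. The motion and the queries change $\Phi$ at expected rate

$$
-\|z\|^2+\sum_i\left[-\langle D_i'(y_i),z\rangle+\frac{\|\delta_i\|^2}{2\rho_i}+\rho_iw_i\big(D_i(y_i)-D_i(u_i)\big)\right].\tag{9}
$$

Put $\beta_i=\rho_iw_i-1$. Then $\beta_i(y_i-u_i)=x-y_i$. Also $\beta_i\ge\sqrt{K_iw_i}$, so $\beta_i\rho_i\ge K_i$. The standard inequality for smooth convex functions [18, Theorem 2.1.5] gives

$$
D_i(y_i)-D_i(u_i)\le\langle D_i'(y_i),y_i-u_i\rangle-\frac{\|\delta_i\|^2}{2K_i}.
$$

Multiply this by $\beta_i$ and substitute it into (9). The $i$th bracket is at most

$$
\langle D_i'(y_i),x^*-y_i\rangle+D_i(y_i)-D_i(u_i)\le-D_i(u_i),
$$

where the last step uses convexity.

**Drift from layout changes.** These contribute $\frac12\sum_i(\mathbb E_\nu w_i-w_i)D_i(u_i)$. By Lemma 5, the total drift is at most

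$$
-\|z\|^2-\tfrac12\sum_iw_iD_i(u_i)\le-\tfrac12\Phi.
$$

The event rate is bounded. Each iteration increases $\|z\|+\sum_i\|u_i-x^*\|$ by at most a constant factor. All these quantities are therefore integrable on bounded time intervals, and Dynkin's formula gives $\mathbb E\Phi_t\le e^{-t/2}\mathbb E\Phi_0$.

Since $\Delta=\frac12\|x^*\|^2+\sum_iD_i(0)$, Lemma 5 gives $\mathbb E\Phi_0\le2\Delta$. This proves the convergence rate.

**Cost.** At every time the layout has distribution $\nu$. When $c_i>0$, (3) gives

$$
\rho_i\le1+\sqrt H\Big(1+\sqrt{K_iS_i(c_i)}\Big).
$$

On the event $c_i>\tau$ we have $S_i(c_i)\le\nu(c_i>\tau)$. Hence

$$
\mathbb E_\nu\Big[c_i\sqrt{S_i(c_i)}\Big]=\int_0^\infty\mathbb E_\nu\Big[\mathbf 1[c_i>\tau]\sqrt{S_i(c_i)}\Big]\,d\tau\le\int_0^\infty\nu(c_i>\tau)^{3/2}\,d\tau.
$$

Queries thus cost at most $P+\sqrt H(P+W)$ per unit time in expectation, and layout changes cost at most $P/2$. The initial pass costs at most $P$. Since $H\ge1$, the cost bound follows. The bound on the number of queries follows from $w_i\ge1$. ∎

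### B.2 Proof of Proposition 3

For the upper bound, take $t=2\log(4/\epsilon)$ in Proposition 2 and apply Markov's inequality.

For the lower bound, suppose an algorithm has expected cost at most $\bar B$ and makes at most $\bar N$ queries in expectation. Stop it before its cost exceeds $5\bar B$ or its number of queries exceeds $10\bar N$. It still succeeds with probability at least $\frac12-\frac15-\frac1{10}=0.2$. Proposition 1 then forces

$$
\epsilon\ge\tfrac1{12}\exp\big(-604(5\bar B+P)/W\big),
$$

which rearranges to the claim. ∎

## Appendix C: Proof of Proposition 4

The possible marginals of $\nu$ are exactly the vectors $p\in[0,1]^n$ with $\sum_ip_i=n-M$. So $W_M$ is the minimum of $\sum_i\sqrt{K_i}\,p_i^{3/2}$ over this set. The vector $p_i=\min\{1,\lambda/K_i\}$ satisfies the KKT conditions with multiplier $\frac32\sqrt\lambda$, which gives the formula. Taking a $0/1$ vector gives $W_M\le A_M$.

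For the lower bounds, every feasible $p$ has $\sum_{i\le k}p_i\ge k-M$. For $k>M$, Jensen's inequality and Bernoulli's inequality give

$$
\sum_{i\le k}p_i^{3/2}\ge k\left(1-\frac Mk\right)^{3/2}\ge\max\left\{\frac{k-M}{\sqrt{M+1}},\ k-\frac{3M}2\right\}.
$$

Let $k(t)$ be the number of indices with $\sqrt{K_i}>t$. Both lower bounds now follow by integration, because for every integer $M'\ge0$,

$$
\sum_i\sqrt{K_i}\,p_i^{3/2}=\int_0^\infty\sum_{i\le k(t)}p_i^{3/2}\,dt,\qquad A_{M'}=\int_0^\infty(k(t)-M')_+\,dt.
$$

For sharpness, let $K_1=\dots=K_{M+1}=K\to\infty$ with the other constants fixed. Choose $p_i=1/(M+1)$ for these examples and $p_i=1$ for the rest. Then $W_M\le\sqrt{K/(M+1)}+O(1)$, while $A_M\ge\sqrt K$. ∎
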